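# A Short Proof of the Excess-Abstention Bound for Online Contextual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chowdhury, Gangrade, Cutkosky and Saligrama proposed an epoch-based gradient method that abstains with context-dependent probabilities. Their main theorem says that it has non-positive regret and abstains little more than a benchmark that knows the competitor's losses. We give a short proof. The algorithm's loss estimate is compared directly with the competitor's loss, using one sum for each direction, and a rescaled benchmark is then feasible term by term. The resulting bound is slightly stronger than the original. We keep the algorithm's constants except for one sign, which we show must be corrected.

**Keywords:** Online learning, Abstention, Limited feedback

## 1. Introduction

A small device that handles a stream of prediction tasks can answer each task itself or pass it to an accurate remote model. Passing the task on, or *abstaining*, avoids the loss and produces a label, but it costs communication. Since some contexts are harder than others, the device should choose a separate abstention rate for each. The goal is to match the best local model with as few abstentions as possible.

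This problem is related to label-efficient prediction (Cesa-Bianchi et al., 2005), online selective classification (Gangrade et al., 2021) and learning with best-action queries (Russo et al., 2024). The contextual version, the algorithm and the theorem studied here are due to Chowdhury, Gangrade, Cutkosky and Saligrama, henceforth CGCS. We know of no proof other than theirs.

CGCS build a confidence interval from a chain of comparisons. They compare the competitor's loss with its loss in the previous epoch, that loss with the loss of online gradient descent (OGD), and the OGD loss with its importance-weighted estimate. Each link has its own concentration argument. They combine the interval with a separate regret analysis for weighted losses, and finally rescale the benchmark rates.

We keep their ideas of rescaling the benchmark and linearizing the OGD bound, but remove the chain. Each side of the estimation error is bounded by a single sum with non-positive drift, and the same tail inequality handles both sums. The rescaling then reduces to two scalar inequalities. Section 3 proves both conclusions whenever the denominators in the abstention bound are positive. One further inequality, proved in the Appendix, gives the regret conclusion without that condition.

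## 2. Preliminaries

In each round a context $c\in\{1,\dots,K\}$ is drawn independently with known probability $\pi_c>0$. Decisions lie in a compact convex set $W\subset\mathbb R^d$ of diameter $D$. The losses $f_{c,1},f_{c,2},\dots$ of context $c$ are i.i.d. and independent of all other randomness. Each loss is convex, maps $W$ into $[0,1]$, vanishes somewhere in $W$, and satisfies $\|\nabla f(w)\|^2\le 2Hf(w)$ on $W$. As in CGCS, $H$-smoothness is used only through this inequality. We write $h=HD^2>0$. The competitor $u_c$ minimizes $\mathbb E f_{c,s}(w)$ over $W$.

**Adaptive OGD.** Run projected OGD with gradients $g_s$ and step sizes $D/\sqrt{2\sum_{j\le s}\|g_j\|^2}$, making no move while the sum is zero. Let $S$ and $S^*$ be the total losses of the iterates and of a fixed point of $W$. For every sequence of convex losses, $S-S^*\le D\sqrt{2\sum_s\|g_s\|^2}$ (Orabona, 2019, Theorem 4.14). In our setting this gives $S-S^*\le2\sqrt{hS}$, and hence the familiar small-loss bounds (cf. Srebro et al., 2010)

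$$
\lambda S\le S^*+\frac h{1-\lambda}\quad(0<\lambda<1),\qquad\qquad S-S^*\le4h+2\sqrt{hS^*}.\tag{1}
$$

The first follows from the AM–GM inequality. The second follows by solving the quadratic to get $\sqrt S\le\sqrt{S^*}+2\sqrt h$.

**A tail bound.** We use the following form of the Bernstein–Freedman inequality (Freedman, 1975). Let $(\xi_t)$ be a finite adapted sequence with $\xi_t\le B$, where $B\ge0$. Suppose its conditional means and conditional second moments are bounded above by constants that sum to $M$ and $v>0$, respectively. Then, with probability at least $1-e^{-\ell}$,

$$
\sum_t\xi_t\le M+\sqrt{2v\ell}+B\ell/3.\tag{2}
$$

Indeed, $e^{\theta\xi_t}\le1+\theta\xi_t+\frac{\theta^2\xi_t^2}{2(1-\theta B/3)}$ when $\theta>0$ and $\theta B<3$. Successive conditioning gives $\log\mathbb E e^{\theta\sum\xi_t}\le\theta M+\frac{\theta^2v}{2(1-\theta B/3)}$. Markov's inequality with $\theta=\ell/(\sqrt{v\ell/2}+B\ell/3)$ then yields (2).

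**Abstentions.** On seeing context $c$, the learner tosses a coin $I\sim\mathrm{Bernoulli}(p_c)$. If $I=1$, it abstains and pays nothing. Otherwise it pays the loss of its current iterate. The competitor pays in every round.

## 3. Algorithm and Result

Epoch $m$ has $\tau_m=2\tau_{m-1}$ rounds, of which $\tau_{c,m}$ have context $c$. Rates $p\in(0,1]^K$ cost $A_m(p)=\tau_m\sum_c\pi_cp_c$ abstentions. The regret $R_m(u;p)$ is the learner's loss in the epoch minus the competitor's. As in CGCS, $\mathbb E[R_m]$ averages only over the coins of that epoch.

Fix $m\ge2$, $\delta\in(0,1]$ and $\lambda_1,\dots,\lambda_K\in(0,1)$, and put $\ell=\log(8K/\delta)$. When discussing a single context we drop the index $c$. Let $L$ be the competitor's loss on that context in epoch $m$, and let $q$ be the rate used in epoch $m-1$. Set

$$
n=\tau_{c,m-1},\qquad N=\pi_c\tau_{m-1},\qquad a=\sqrt{2N\ell},\qquad b=\sqrt{2n\ell}.
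$$

The estimate of $L$ and its widths are computed from epoch $m-1$:

$$
\widehat L=2\sum_{s=1}^n\frac{I_s}q f_s(w_s),\qquad \alpha=2a+\frac{2\ell}3,\qquad\beta=\Big(\frac1q-1\Big)b,
$$

$$
\Delta^U=\alpha+2\beta+4b,\qquad\Delta^L=\alpha+2\lambda\beta+\frac{2h}{1-\lambda}.
$$

These are the definitions of CGCS, except that they print $-4b$ in $\Delta^U$. Their own derivation leads to $+4b$, and the Appendix shows that the theorem is false with $-4b$.

Write $U=\widehat L+\Delta^U$ and $V=\lambda\widehat L-\Delta^L$, and let

$$
G(p;U,V)=\frac{4h}p+4\sqrt{\frac{hU}p}-pV.
$$

The benchmark $p^*$ and the algorithm's rates $\widehat p$ are

$$
p^*=\operatorname*{argmin}_{p\in(0,1]^K}A_m(p)\quad\text{subject to}\quad\sum_cG(p_c;L_c,L_c)\le0,\tag{3}
$$

$$
\widehat p=\operatorname*{argmin}_{p\in(0,1]^K}A_m(p)\quad\text{subject to}\quad\sum_cG(p_c;U_c,V_c)\le0.\tag{4}
$$

> **Algorithm 1** (CGCS, with the projection and the infeasible case made explicit). In epoch $m$:
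>
> 1. Choose $\widehat p$ by (4). If $m=1$ or (4) has no solution, set every rate to $1$.
> 2. Start a fresh copy of adaptive projected OGD for each context.
> 3. When context $c$ arrives, abstain with probability $\widehat p_c$ and otherwise play the iterate $w$ of copy $c$. Update that copy with $\nabla f(w)$.

Step 3 follows the original pseudocode, which updates in every round. Remark 3 covers updates made only on abstentions. In epoch $1$ the learner pays nothing and no widths are defined, so only $m\ge2$ needs proof.

**Excess abstentions.** Define

$$
\varepsilon=\frac{\lambda\Delta^U+\Delta^L}{L}=\frac{\lambda U-V}{L},
$$

with $\varepsilon=\infty$ if $L=0$. In the notation of CGCS, $\varepsilon_c=\lambda_c\varepsilon^U_{c,m}+\varepsilon^L_{c,m}$.

**Lemma 1.** *With probability at least $1-\delta$, every context satisfies:*

1. *$V\le4L\le5U$;*
2. *if $\varepsilon<\lambda$, then $L\le U$ and $V\le L+\Delta^U$.*

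CGCS rely on $V\le L\le U$, which their derivation does not establish for these widths. Its Bernstein step drops a factor of two in the variance, and its bound $|1-I/q|\le(1-q)/q$ fails for $q>1/2$. The weaker Lemma 1 is enough for the whole theorem.

**Theorem 2.** *For each $m\ge2$, both of the following hold with probability at least $1-\delta$.*

*(a) $\mathbb E[R_m(u;\widehat p)]\le0$.*

*(b) Let $\rho_c=(1+\varepsilon_c)/(\lambda_c-\varepsilon_c)$. If $p^*$ exists and $\rho_cp_c^*\in(0,1]$ for every $c$, then*

$$
\frac{A_m(\widehat p)-A_m(p^*)}{A_m(p^*)}\le\max_c\frac{1-\lambda_c+2\varepsilon_c}{\lambda_c-\varepsilon_c}\le\max_c\Big(1+\frac1{\lambda_c}\Big)\frac{1-\lambda_c+\varepsilon_c}{\lambda_c-\varepsilon_c}.
$$

The last expression is the bound of CGCS. Their proof assumes that $\rho_cp^*_c/\lambda_c$ is a well-defined probability, which implies the condition in (b). Some condition is necessary: for $K=1$ and $\varepsilon>\lambda$, their bound is below $-2$, whereas the left side exceeds $-1$.

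**Remark 3.** *Suppose OGD instead receives $(I/\widehat p_c)\nabla f(w)$, so that it uses feedback only on abstentions. Put*

$$
\gamma=a\sqrt{2+4/q}+\frac{2\ell}{3q}.
$$

*Theorem 2 holds for this variant with any widths $\Delta^U\ge\gamma$ and $\Delta^L\ge\gamma+\frac{2h}{q(1-\lambda)}$. The extra factor $1/q$ comes from the smoothness of the weighted losses. The proof is in the Appendix.*

**Proof of Theorem 2.** Assume the conclusions of Lemma 1.

(a) If (4) has no solution, the learner pays nothing. Otherwise fix a context, let $p=\widehat p_c$, and let $S$ be the total loss of its iterates in epoch $m$. The iterates do not depend on the coins, so the learner's expected loss is $(1-p)S$. (Russo et al., 2024, use the same identity.) By (1), the expected regret on this context is

$$
(1-p)S-L\le(1-p)\big(4h+2\sqrt{hL}\big)-pL\le\frac hp+\sqrt{\frac{hU}p}-\frac{pV}4=\frac14G(p;U,V).
$$

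Here we used $4p(1-p)\le1$, $4p(1-p)^2\le16/27<4/5$ and $V\le4L\le5U$. Summing over contexts and applying (4) proves (a).

(b) The hypothesis gives $\varepsilon<\lambda$. Since $\lambda U-V=\varepsilon L$ and $\Delta^U\le\varepsilon L/\lambda$, part 2 of Lemma 1 yields

$$
V\ge(\lambda-\varepsilon)L\ge\frac L\rho,\qquad\quad
\lambda U\le\Big(1+\varepsilon+\frac\varepsilon\lambda\Big)L\le\frac{1+\varepsilon}{1-\varepsilon/\lambda}\,L=\lambda\rho L.
$$

Since $\rho\ge1$, it follows term by term that $G(\rho p;U,V)\le G(p;L,L)$. Thus $(\rho_cp_c^*)_c$ is feasible for (4), and $A_m(\widehat p)\le(\max_c\rho_c)A_m(p^*)$. This is the first inequality. The second follows from $1+1/\lambda\ge2$. ∎

**Proof of Lemma 1.** Fix a context and condition on the history before epoch $m-1$, which determines $q$. Let $\mu=\mathbb Ef(u)$, and let $J_t$ indicate that round $t$ has this context. For such rounds in epoch $m-1$, define

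$$
Z_t=\frac{I_t}qf_t(w_t),\qquad X_t=f_t(u)+\lambda\Big(\frac{I_t}q-1\Big)f_t(w_t).
$$

By the definition of $\widehat L$ and the first bound in (1),

$$
\widehat L=2\sum_tJ_tZ_t,\qquad\lambda\widehat L\le2\sum_tJ_tX_t+\frac{2h}{1-\lambda}.
$$

Given the past and $J_t=1$, the iterate is fixed and the coin is independent of the loss. Hence $Z_t\ge0$ has conditional mean at least $\mu$, and $X_t\le1/q$ has conditional mean $\mu$. Both have conditional second moment at most $1/q$. For $X_t$, this is because the cross term vanishes, leaving at most $1+\lambda^2(1/q-1)$.

Apply (2) to the following sums over the two epochs, recalling that epoch $m$ is twice as long.

| Sum | $\xi_t$ in epoch $m-1$ | $\xi_t$ in epoch $m$ | $M$ | $v$ | $B$ |
|---|---|---|---|---|---|
| $L-\widehat L$ | $-2J_tZ_t$ | $J_tf_t(u)$ | $0$ | $(2+4/q)N$ | $1$ |
| $2\sum J_tX_t-L$ | $2J_tX_t$ | $-J_tf_t(u)$ | $0$ | $(2+4/q)N$ | $2/q$ |
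| $L-2n$ | $-2J_t$ | $J_tf_t(u)$ | $0$ | $6N$ | $1$ |
| $-n$ | $-J_t$ | $0$ | $-N$ | $N$ | $0$ |

With probability at least $1-4e^{-\ell}$, and with $\gamma$ as in Remark 3, we obtain

$$
L\le\widehat L+\gamma,\qquad\lambda\widehat L\le L+\gamma+\frac{2h}{1-\lambda},\tag{5}
$$

$$
L\le2n+\tfrac54\alpha,\qquad n\ge N-a.\tag{6}
$$

It remains to compare these bounds with the prescribed widths.

*Suppose $n\le2\ell$.* Then $n\le b$, so (6) gives $L\le\Delta^U+\alpha/4$. Hence $4L\le5U$. Also $\lambda L\le\lambda\Delta^U+\Delta^L$, so $\varepsilon\ge\lambda$ and part 2 is vacuous.

*Suppose $n>2\ell$.* Then $b>2\ell$. The second bound in (6) reads $a(a-2\ell)\le b^2$, so $a\le b+2\ell\le2b$. Using $\sqrt{2+4y}\le3+y/2$ with $y=1/q$, we get

$$
\gamma\le2a+\Big(2+\frac1q\Big)b+\frac b{3q}\le\Delta^U.
$$

Thus (5) gives $L\le U$ and $V\le L+\Delta^U$.

Only $V\le4L$ remains. If $\varepsilon<\lambda$, we already have $V\le L+\Delta^U\le2L$. The Appendix proves it without this condition, outside an event of probability $3e^{-\ell}$. Over all contexts, the failure probability is at most $7Ke^{-\ell}<\delta$. ∎

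**Conclusion.** The theorem rests on the direct comparison (5) and on a termwise rescaling of the constraint. The counting bounds (6) and the first argument of the Appendix serve only to accommodate the original widths. With the widths of Remark 3, neither is needed.

## References

Nicolò Cesa-Bianchi, Gábor Lugosi, and Gilles Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6):2152–2162, 2005.

Sayak Ray Chowdhury, Aditya Gangrade, Ashok Cutkosky, and Venkatesh Saligrama. Online contextual learning with limited feedback. Manuscript.

David A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

Aditya Gangrade, Anil Kag, Ashok Cutkosky, and Venkatesh Saligrama. Online selective classification with limited feedback. *Advances in Neural Information Processing Systems*, 34, 2021.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

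Francesco Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

Matteo Russo, Andrea Celli, Riccardo Colini-Baldeschi, Federico Fusco, Daniel Haimovich, Dima Karamshuk, Stefano Leonardi, and Niek Tax. Online learning with sublinear best-action queries. *Advances in Neural Information Processing Systems*, 37, 2024. arXiv:2407.16355.

Nathan Srebro, Karthik Sridharan, and Ambuj Tewari. Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*, 23, 2010.

## Appendix

### Proof that $V\le4L$ without a condition on $\varepsilon$

Let $S$ and $S^*$ be the losses of the iterates and of $u$ on the given context in epoch $m-1$. Put $Q=\widehat L/2-S-\beta$ and write $x_+=\max(x,0)$. By (1), $V\le2Q_++2S^*-\alpha$. It therefore suffices to show that, with probability at least $1-3e^{-\ell}$,

$$
Q\le(\alpha/2-\ell)_+,\qquad S^*\le2L+\min\{\ell,\alpha/2\}.
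$$

*First bound.* Given the contexts and losses, $\widehat L/2$ is a sum of $n$ independent variables in $[0,1/q]$, with total mean $S$. By Hoeffding's inequality (Hoeffding, 1963), it exceeds $S$ by more than $\sqrt{n\ell/2}/q=(b+\beta)/2$ with probability at most $e^{-\ell}$. It never exceeds $S$ by more than $(1/q-1)n=\beta b/(2\ell)$. Hence

$$
Q\le\min\Big\{\frac{b-\beta}2,\ \frac\beta{2\ell}(b-2\ell)\Big\}\le(b-2\ell)_+,
$$

where we use the first entry if $\beta\ge2\ell$ and the second otherwise. Outside a further event of probability $e^{-\ell}$, (2) gives $n\le N+a+\ell/3$. Then $b\le a+\ell\le\alpha/2+\ell$, which proves the first bound.

*Second bound.* Independence and the inequality $e^{xy}\le1+(e^x-1)y$, valid for real $x$ and $y\in[0,1]$, give

$$
\mathbb Ee^{\theta(S^*-2L)}\le e^{N\mu\varphi(\theta)},\qquad\varphi(\theta)=e^\theta-3+2e^{-2\theta}.
$$

We have $\varphi(1)<0$, $\varphi(2)<9/2$ and $\varphi(3)<18$. Apply Markov's inequality with the best of these three values of $\theta$, which is a deterministic choice. With probability at least $1-e^{-\ell}$,

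$$
S^*-2L\le\min\Big\{\ell,\ \frac\ell2+\frac{9N}4,\ \frac\ell3+6N\Big\}.
$$

Put $k=a/N$, so that $\ell=k^2N/2$. The three entries are at most $a+\ell/3=\alpha/2$ for $k\le3$, for $3\le k\le9$ and for $k\ge6$, respectively. These ranges cover every $k$. ∎

### Proof of Remark 3

The weighted losses $(I/q)f$ satisfy the gradient inequality with $H/q$ in place of $H$. In the proof of Lemma 1, take $X_t=(I_t/q)f_t(u)$, which obeys the same upper bound and moment bounds. Now (1) gives $\lambda\widehat L\le2\sum J_tX_t+\frac{2h}{q(1-\lambda)}$. The first two rows of the table therefore yield $V\le L\le U$ for all contexts, with probability at least $1-\delta$. Part (b) follows as before.

For (a), fix a context with rate $p$, and let $\bar S$ be the total loss of its iterates in epoch $m$, averaged over the coins. Each coin is independent of the current iterate. Averaging the OGD bound for the weighted losses and using Jensen's inequality gives $\bar S-L\le2\sqrt{h\bar S/p}$. Solving as in (1), we bound the expected regret by

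$$
(1-p)\bar S-L\le\frac{4h}p+2\sqrt{\frac{hL}p}-pL\le G(p;U,V).
$$

Sum over contexts and apply (4). If (4) has no solution, the learner again pays nothing. ∎

### Why the sign in $\Delta^U$ must be corrected

Take $K=1$, $m=2$ and $W=[-1,1]$, and let $f(w)=(w\pm1)^2/4$ with equally likely signs. Write $\tau=\tau_1$. Then $h=2$, $u=0$, $L=\tau/2$ and $q=1$. Choose $\ell=144$ and $\lambda=1-\tau^{-1/2}$, so that $a=b=12\sqrt{2\tau}$, and let $\tau\to\infty$.

With the printed sign, $\Delta^U=-2a+O(1)$ and $\varepsilon L=4\sqrt\tau+O(1)$. The bound of CGCS is then $(18+o(1))/\sqrt\tau$. Their well-definedness assumption holds because $p^*\to0$. On the other hand, (1) gives $\widehat L\le L+2\sqrt{2\tau}+16$, so

$$
U\le L-22\sqrt{2\tau}+O(1).
$$

If (4) is undefined or infeasible, then $\widehat p=1$ and the excess ratio diverges. Otherwise $0<V\le U$, and $r=(L/U)^{1/3}\ge1+20/\sqrt\tau$ for large $\tau$. Every $p<rp^*$ is infeasible, because

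$$
G(p;U,V)>G(rp^*;U,U)\ge r^{-2}G(p^*;L,L)=0.
$$

The excess ratio is thus at least $20/\sqrt\tau$ on every outcome, which contradicts the printed bound. ∎
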